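\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\had}{had}

\title{On the sampling of virtual coils and the complexity\\ of parallel MRI reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Primal-Dual Hybrid Gradient (SPDHG) speeds up parallel Magnetic Resonance Imaging reconstruction by visiting a random subset of the $n$ receiver coils at each iteration. A linear combination of coils, however, costs a single Fourier transform, just as one coil does. We ask how many transforms a given coil array requires once such combinations are allowed. For a $\lambda$-strongly convex regularizer and accuracy $\varepsilon$, the answer is of order $K\lambda^{-1/2}\log(1/\varepsilon)$ whenever $K\lambda^{-1/2}\ge 12n$, where $K^2$ is the least trace of a centred ellipsoid containing the sensitivity vectors. This is attained by a version of SPDHG which superposes all coils with random phases. For every array, no method that uses the transform as a black box does better by more than an absolute constant. The gain over all methods that visit physical coils can be of order $\sqrt n$.
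\end{abstract}

\section{Introduction}\label{sec:intro}

In parallel Magnetic Resonance Imaging (MRI), an image is recovered from the signals of $n$ receiver coils by solving a convex problem of the form
\begin{equation}\label{min}
\hat x\in\arg\min_{x\in X}\ \sum_{i=1}^n\frac12\|A_ix-b_i\|^2+g(x),\qquad A_ix=T(c_i\cdot x).
\end{equation}
Here $X=\CC^\Omega$ for a finite set of pixels $\Omega$, $c_i\in X$ is the sensitivity of coil $i$, $b_i\in Z$ are its data, and the encoding operator $T:X\to Z$ is shared by all coils \cite{sense}.

Typically $T$ is a subsampled or non-uniform Fourier transform, and $g$ is a Tikhonov, wavelet or total variation penalty \cite{fessler}. In large reconstructions the forward model accounts for most of the work \cite{sketch}. We therefore count products with $T$ or $T^*$, which we call \emph{transforms}.

With $Ax=(A_1x,\dots,A_nx)\in Y:=Z^n$, the saddle points associated with (\ref{min}) are given by
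\begin{equation}\label{saddle}
\hat y=A\hat x-b,\qquad -A^*\hat y\in\partial g(\hat x).
\end{equation}
The Primal-Dual Hybrid Gradient algorithm (PDHG) \cite{cp} finds one with $2n$ transforms per iteration. Its stochastic version SPDHG \cite{spdhg,alacaoglu} evaluates only a random subset of the coils. Guti\'errez, Delplancke and Ehrhardt \cite{gde} proved that SPDHG converges for arbitrary samplings, and searched through batch sizes, probabilities and partitions of the coils for the fastest one on (\ref{min}). They observed that the outcome depends on the geometry of the array. For $\lambda$-strongly convex $g$, their rate for optimal serial sampling amounts to
\begin{equation}\label{old}
O\Big(\Big(n+\frac1{\sqrt\lambda}\sum_{i=1}^n\|A_i\|\Big)\log\frac1\varepsilon\Big)
\end{equation}
transforms. This is the best guarantee we know of for small $\lambda$.

All these samplings select physical coils. Yet for any coefficients $\eta_i\in\CC$,
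\begin{equation}\label{virtual}
\sum_{i}\eta_iA_ix=T\Big(\Big(\sum_i\eta_ic_i\Big)\cdot x\Big),
\end{equation}
so a \emph{virtual coil} also takes one transform. Coil compression \cite{buehrer} uses (\ref{virtual}) to replace (\ref{min}) by a smaller, approximate problem. Coil sketching \cite{sketch} uses principal and random virtual coils to approximate the Hessian; it performs well in experiments, and its authors leave the analysis open. Random superpositions of sources play a similar role in PDE-constrained inversion \cite{haber}. What does not seem to have been asked is the question behind the search in \cite{gde}: \emph{how many transforms does a given coil array require?}

In this paper we answer it up to absolute constants. Describe the array by the set $\cC\subset\CC^n$ of its sensitivity vectors $c(\omega)=(c_1(\omega),\dots,c_n(\omega))$, and let
\begin{equation}\label{K}
K(\cC):=\max\big\{\tr\Sigma^{1/2}\ :\ \Sigma\in\operatorname{conv}\{cc^*:c\in\cC\}\big\}.
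\end{equation}
For $\|T\|\le1$, we show that the sum in (\ref{old}) can be replaced by $K(\cC)$. We also show that, for every $\cC$, no black-box method can replace it by anything of smaller order. For a ring of straight wires, $K$ does not depend on $n$, while the sum in (\ref{old}) can be as large as $\sqrt n\,K$. Up to centring, $K$ is known in differential privacy, where it measures the error of the best Gaussian noise mechanism \cite{nt}.

The upper bound comes from replacing the random coordinate in SPDHG by a unit vector with random phases. Its proof adapts that of \cite[Theorem 6.1]{spdhg}. Updates along general random directions also appear in SEGA \cite{sega} and RandProx \cite{randprox}, and for uniform weights a rate of the same order follows by inserting our Lemma~\ref{moments} into \cite[Theorem 1]{randprox}. To reach $K$ we adapt both the weights and the basis of coils to the array.

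The lower bound is the harder part. Bounds for finite sums \cite{ws,lanzhou} charge for each summand separately, so they do not apply here, as Theorem~\ref{physical} illustrates. The case $n=1$ corresponds to the known bounds for a single linear system \cite{dem,shamir}. From that literature we borrow the idea of conditioning a random matrix on the answers received so far \cite{bhsw,dem}. The new difficulty is that one transform acts on many subproblems, each with its own condition number, and might advance all of them at once. We exclude this by a determinant inequality.

\section{SPDHG with random virtual coils}\label{sec:alg}

We write $\langle\cdot,\cdot\rangle$ for the real part of the inner product and $\|y\|_B^2=\langle By,y\rangle$. A matrix $B\in\CC^{n\times n}$ acts on $Y$ by $(By)_i=\sum_jB_{ij}y_j$. Fix weights $p_i>0$ with $\sum_ip_i=1$, and put
\[
P=\diag(p_1,\dots,p_n),\qquad Q=P^{-1},\qquad q=\max_ip_i^{-1}.
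\]
With $f_i=\frac12\|\cdot-b_i\|^2$, a full dual step of PDHG would move $y_i^k$ by
\begin{equation}\label{d}
d_i^k:=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^k)-y_i^k=\frac{\sigma_i}{1+\sigma_i}\,(A_ix^k-b_i-y_i^k).
\end{equation}
SPDHG with serial sampling, written with the dual step first, is
\begin{equation}\label{iter}
\begin{aligned}
y^{k+1}&=y^k+uu^*d^k,\\
h^k&=A^*Q(y^{k+1}-y^k),\\
x^{k+1}&=\prox_{\tau g}\big(x^k-\tau A^*y^{k+1}-\tau\theta h^k\big),
\end{aligned}
\end{equation}
where $u\in\CC^n$ is drawn afresh at every iteration and is the $i$-th coordinate vector with probability $p_i$.

We keep (\ref{iter}) and change only the law of $u$. Let
\begin{equation}\label{u}
u=(\sqrt{p_1}\,\xi_1,\dots,\sqrt{p_n}\,\xi_n),
\end{equation}
where the $\xi_i$ are independent and uniformly distributed on the fourth roots of unity. As before, $\|u\|=1$ and $\E uu^*=P$. By (\ref{virtual}), the vector $r=\sum_i\bar u_id_i^k$ can be found without computing $d^k$. This leads to Algorithm~\ref{alg}, which stores $z^k=A^*y^k$ and uses two transforms per iteration.

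\begin{algorithm}[ht]
\caption{SPDHG with random virtual coils}\label{alg}
\begin{algorithmic}
\State Set $x^0=z^0=0$ and $y^0=0$.
\For{$k\ge0$}
\State draw $u$ as in (\ref{u}) and set $\eta_i=\bar u_i\sigma_i/(1+\sigma_i)$
\State $r=T\big((\sum_i\eta_ic_i)\cdot x^k\big)-\sum_i\eta_i(b_i+y_i^k)$
\State $\tilde r=T^*r$
\State $y_i^{k+1}=y_i^k+u_ir$ \ for all $i$
\State $z^{k+1}=z^k+(\sum_iu_i\bar c_i)\cdot\tilde r$
\State $h^k=(\sum_ip_i^{-1}u_i\bar c_i)\cdot\tilde r$
\State $x^{k+1}=\prox_{\tau g}(x^k-\tau z^{k+1}-\tau\theta h^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The step sizes will be governed by a number $\Gamma>0$ such that
\begin{equation}\label{Gamma}
\Big\|\sum_ip_i^{-1}A_i^*A_i\Big\|\le\Gamma\qquad\text{and}\qquad\Big\|\sum_ip_i^{-1}A_iA_i^*\Big\|\le\Gamma .
\end{equation}
Note that (\ref{Gamma}) implies $\|A\|^2\le\Gamma$. If $\|T\|\le1$, then (\ref{Gamma}) holds as soon as
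\begin{equation}\label{Gammac}
c(\omega)^*Q\,c(\omega)\le\Gamma\qquad\text{for all }\omega\in\Omega .
\end{equation}
Indeed, if $B$ denotes pointwise multiplication by $c(\omega)^*Qc(\omega)$, the first sum in (\ref{Gamma}) is at most $B$ and the second equals $TBT^*$.

Before starting, we may also \emph{mix} the coils by a unitary matrix $O$, i.e.\ replace $c(\omega)$ by $Oc(\omega)$ and $b$ by $Ob$. This takes no transforms, and leaves the objective, $\|\hat y\|$ and $K$ unchanged.

\section{Complexity of parallel MRI reconstruction}\label{sec:main}

We now specify the problems and methods under consideration and state the main result. An \emph{array} is a nonempty compact set $\cC\subset\CC^n$. The resolution of the image is not restricted.

\begin{assumption}\label{assu}
For a given array $\cC$ and a given $\lambda>0$:
\begin{enumerate}
\item The set $\Omega$ is finite and $c(\omega)\in\cC$ for every $\omega\in\Omega$.
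\item $Z$ is a finite-dimensional complex Hilbert space, and $T$ is linear with $\|T\|\le1$.
\item The functional $g$ is proper, lower-semicontinuous and $\lambda$-strongly convex.
\end{enumerate}
\end{assumption}

A \emph{method} is given $\cC$, $\lambda$, $c$, $b$ and $g$. It may be randomized and may perform any measurable computation, but it learns about $T$ only through transforms of vectors that it chooses adaptively. We call it \emph{$\varepsilon$-accurate} if, on every problem satisfying Assumption~\ref{assu}, its output $x$ obeys
\begin{equation}\label{acc}
\lambda\,\E\|x-\hat x\|^2\le\varepsilon\,\mathcal E,\qquad \mathcal E:=\lambda\|\hat x\|^2+\|\hat y\|^2 .
\end{equation}
Thus the error is measured against the primal-dual error of the starting point $(0,0)$. For the usual penalties, $g(0)=0$ and $g\ge\frac\lambda2\|\cdot\|^2$, so that $\mathcal E\le\|b\|^2$. Let $N(\cC,\lambda,\varepsilon)$ be the least $N$ for which some $\varepsilon$-accurate method always uses at most $N$ transforms.

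\begin{theorem}[\textbf{Complexity of a coil array}]\label{main}
For every array $\cC\subset\CC^n$, every $\lambda>0$ and every $\varepsilon\in(0,1/9)$,
\[
\frac1{12}\Big(\frac{K(\cC)}{\sqrt\lambda}-6n\Big)\log\frac1{9\varepsilon}\ \le\ N(\cC,\lambda,\varepsilon)\ \le\ 4\Big(\frac{K(\cC)}{\sqrt\lambda}+n\Big)\log\frac4\varepsilon .
\]
The upper bound is achieved by Algorithm~\ref{alg}, with a mixing and weights that depend only on $\cC$ and $\lambda$.
\end{theorem}

The two sides agree up to an absolute constant when $K/\sqrt\lambda\ge12n$ and $\varepsilon\le1/10$.

\subsection{Choice of mixing and weights}

By (\ref{Gammac}), we should look for a matrix $P$ of trace one that makes $c^*P^{-1}c$ small on $\cC$. Its eigenvectors then give the mixing and its eigenvalues give the weights. The next lemma is a regularized form of the duality between (\ref{K}) and enclosing ellipsoids of least trace \cite{nt}.

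\begin{lemma}\label{dual}
For every $\delta>0$ there is a positive definite $P\in\CC^{n\times n}$ with $\tr P=1$ such that
\[
\|P^{-1}\|\le n+K/\delta\qquad\text{and}\qquad c^*P^{-1}c\le K(K+n\delta)\quad\text{for all }c\in\cC.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ maximize $\tr(\Sigma+\delta^2I)^{1/2}$ over the compact convex set in (\ref{K}), and let $B=(\Sigma+\delta^2I)^{1/2}$. The gradient at $\Sigma$ is $\frac12B^{-1}$, and the derivative in the direction $cc^*-\Sigma$ is nonpositive. Hence
\[
c^*B^{-1}c\le\tr(B^{-1}\Sigma)\le\tr\Sigma^{1/2}\le K .
\]
Since $B\succeq\delta I$ and $\tr B\le K+n\delta$, we can take $P=B/\tr B$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

The theorem rests on two propositions. The first gives the rate of Algorithm~\ref{alg}.

\begin{proposition}\label{upper}
Let Assumption~\ref{assu} and (\ref{Gamma}) hold, and set
\begin{equation}\label{steps}
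M=q+\sqrt{q^2+2\Gamma/\lambda},\qquad \sigma_i=\frac1{Mp_i-2},\qquad\tau=\frac1{\lambda(M-2)},\qquad\theta=1-\frac2M .
\end{equation}
Then the iterates of Algorithm~\ref{alg} satisfy $\lambda\,\E\|x^k-\hat x\|^2\le4\theta^k\mathcal E$ for all $k$.
\end{proposition}

The second concerns a family of hard problems. Let $s_1,\dots,s_\ell\ge6\sqrt\lambda$ and $s=\sum_is_i$, and let $m$ be a multiple of $\ell$. Let $R\in\CC^{m\times m}$ be diagonal, with each $\ell$-th root of unity appearing $m/\ell$ times, so that
\begin{equation}\label{traceless}
\tr R^{i-j}=0\qquad\text{for distinct }i,j\in\{1,\dots,\ell\}.
\end{equation}
Let $e_1,\dots,e_\ell\in\CC^m$ be orthonormal. For a unitary matrix $U\in\CC^{m\times m}$ and numbers $\beta_i>0$, consider
\begin{equation}\label{hard}
\min_{\chi_1,\dots,\chi_\ell\in\CC^m}\ \sum_{i=1}^\ell\Big\{\Big\|\frac{s_i}2(R^{-i}-U)\chi_i-\beta_iR^{-i}e_i\Big\|^2+\lambda\|\chi_i\|^2\Big\},
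\end{equation}
with minimizer $\hat\chi$ and minimum value $\mathcal E(U)$.

\begin{proposition}\label{lower}
Let $U$ be Haar distributed. There are $\beta_i>0$ for which the following hold:
\begin{enumerate}
\item[i.] $\E\,\mathcal E(U)=1$.
\item[ii.] For every $N$ and all sufficiently large $m$, the output $\chi$ of any randomized method that uses at most $N$ products with $U$ or $U^*$ satisfies
\[
\lambda\,\E\|\chi-\hat\chi\|^2\ge\tfrac19\exp\big(-12N\sqrt\lambda/s\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, let $\nu=n+K/\sqrt\lambda$. Take $P$ from Lemma~\ref{dual} with $\delta=\sqrt\lambda$, and mix the coils so that $P$ is diagonal. Then $q\le\nu$, and (\ref{Gammac}) holds with $\Gamma=\lambda\nu^2$, so $M\le(1+\sqrt3)\nu$. By Proposition~\ref{upper}, $\lceil\frac M2\log\frac4\varepsilon\rceil$ iterations give (\ref{acc}). They use at most $M\log\frac4\varepsilon+2\le4\nu\log\frac4\varepsilon$ transforms.

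For the lower bound we may assume $K>6n\sqrt\lambda$. Write a maximizer in (\ref{K}) as a convex combination $\Sigma=\sum_{j=1}^L\mu_jc^{(j)}c^{(j)*}$ with $c^{(j)}\in\cC$. After mixing, $\Sigma=\diag(s_1^2,\dots,s_n^2)$ with $s_1\ge\dots\ge s_n\ge0$, that is,
\begin{equation}\label{orth}
\sum_{j=1}^L\mu_j\,c_i^{(j)}\,\overline{c_l^{(j)}}=s_i^2\delta_{il},\qquad\sum_{i=1}^ns_i=K .
\end{equation}
Let $\ell\ge1$ be the number of indices with $s_i\ge6\sqrt\lambda$. Then $s=\sum_{i\le\ell}s_i\ge K-6n\sqrt\lambda$.

We realize (\ref{hard}) as an instance of (\ref{min}). Let $\Omega$ consist of $L$ groups of $2m$ pixels, with $c(\omega)=c^{(j)}$ on group $j$. Thus $x=(x_1,\dots,x_L)$ with $x_j\in\CC^m\times\CC^m$. Let $Z=\CC^m$ and
\begin{equation}\label{T0}
T_0(v,v')=\frac{v-Uv'}{\sqrt2},\qquad J_iv=\frac{(R^{-i}v,\,v)}{\sqrt2},\qquad Tx=T_0\sum_{j=1}^L\sqrt{\mu_j}\,x_j .
\end{equation}
Then $\|T\|\le1$, each $J_i$ is an isometry, and $T_0J_i=\frac12(R^{-i}-U)$. Define $\Phi:(\CC^m)^\ell\to X$ by
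\[
(\Phi\chi)_j=\sqrt{\mu_j}\,\sum_{l=1}^\ell s_l^{-1}\,\overline{c_l^{(j)}}\,J_l\chi_l .
\]
By (\ref{orth}), $\Phi$ is an isometry, $A_i\Phi\chi=s_iT_0J_i\chi_i$ for $i\le\ell$, and $A_i\Phi\chi=0$ for $i>\ell$. Let $g$ equal $\frac\lambda2\|x\|^2$ on the range of $\Phi$ and $+\infty$ elsewhere. Let $b_i=\beta_iR^{-i}e_i$ for $i\le\ell$, and $b_i=0$ otherwise. Then $\hat x=\Phi\hat\chi$ and $\mathcal E=\mathcal E(U)$.

None of $c$, $b$, $g$ depends on $U$, and a transform can be simulated by one product with $U$ or $U^*$. An $\varepsilon$-accurate method with $N$ transforms therefore yields a method for (\ref{hard}), whose output $\chi=\Phi^*x$ satisfies $\|\chi-\hat\chi\|\le\|x-\hat x\|$. Averaging (\ref{acc}) over $U$ and using Proposition~\ref{lower} gives $\varepsilon\ge\frac19\exp(-12N\sqrt\lambda/s)$, which implies the claim.
\end{proof}

\subsection{Proof of Propositions~\ref{upper} \& \ref{lower}}

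We start with the moments of the random update. The third estimate below plays the role of the step size condition of \cite{spdhg,gde}.

\begin{lemma}\label{moments}
Let $u$ be given by (\ref{u}) and let (\ref{Gamma}) hold. For every $d\in Y$,
\[
\E\,uu^*d=Pd,\qquad\E\|uu^*d\|^2=\|d\|_P^2,\qquad\E\|A^*Quu^*d\|^2\le2\Gamma\|d\|_P^2 .
\]
\end{lemma}

\begin{proof}
The first two claims hold because $uu^*$ is an orthogonal projection with mean $P$. Next,
\[
A^*Quu^*d=A^*d+\sum_{i\ne j}\xi_i\bar\xi_j\sqrt{p_j/p_i}\,A_i^*d_j .
\]
Since $\E\xi_i=\E\xi_i^2=0$, the constant $1$ and the variables $\xi_i\bar\xi_j$, $i\ne j$, are orthonormal. Hence
\[
\E\|A^*Quu^*d\|^2=\|A^*d\|^2+\sum_jp_j\sum_{i\ne j}p_i^{-1}\|A_i^*d_j\|^2 .
\]
The first term is at most $\|A^*QA\|\,\|d\|_P^2$ and the second is at most $\|\sum_ip_i^{-1}A_iA_i^*\|\,\|d\|_P^2$.
\end{proof}

Let $\E_k$ denote the expectation given the first $k$ draws of $u$. For a solution of (\ref{saddle}), define
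\[
W^k=(\tau^{-1}+2\lambda)\|x^k-\hat x\|^2+2\langle A(x^k-\hat x),y^k-\hat y\rangle+\theta M\|y^k-\hat y\|^2 .
\]
We allow $\lambda=0$ in the next lemma, for use in Section~\ref{sec:step}.

\begin{lemma}\label{onestep}
Let $g$ be $\lambda$-strongly convex with $\lambda\ge0$, and let (\ref{Gamma}) hold. Let $\tau,\theta>0$, $M>2q$ and $\sigma_i=1/(Mp_i-2)$. With $x=x^k-\hat x$ and $y=y^k-\hat y$,
\begin{equation}\label{descent}
\begin{aligned}
\E_kW^{k+1}\le{}&\tau^{-1}\|x\|^2+2\theta\langle Ax,y\rangle+\theta(M-2)\|y\|^2\\
&-\theta(M-2q-2\tau\theta\Gamma)\|d^k\|_P^2-\tau^{-1}\E_k\|x^{k+1}-x^k+\tau\theta h^k\|^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Write $x^+=x^{k+1}-\hat x$, $y^+=y^{k+1}-\hat y$, $d=d^k$, $h=h^k$ and $S=\diag(\sigma_i)$. We have $MP=S^{-1}+2I$, and (\ref{saddle}) and (\ref{d}) give $S^{-1}d=Ax-y-d$. By Lemma~\ref{moments},
\begin{equation}\label{dualid}
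\begin{aligned}
M\,\E_k\|y^+\|^2&=M\|y\|^2+\langle MPd,\,2y+d\rangle\\
&=M\|y\|^2+2\langle S^{-1}d,y+d\rangle-\|d\|_{S^{-1}}^2+2\|y+d\|^2-2\|y\|^2\\
&=(M-2)\|y\|^2+2\langle Ax,y+d\rangle-\|d\|_{S^{-1}}^2 .
\end{aligned}
\end{equation}
Strong monotonicity of $\partial g$ gives $\langle\tau^{-1}(x-x^+)-A^*y^+-\theta h,\,x^+\rangle\ge\lambda\|x^+\|^2$. Completing the square, this is
\begin{equation}\label{primalineq}
\begin{aligned}
&(\tau^{-1}+2\lambda)\|x^+\|^2+2\langle Ax^+,y^+\rangle\\
&\qquad\le\tau^{-1}\|x\|^2-2\theta\langle h,x\rangle+\tau\theta^2\|h\|^2-\tau^{-1}\|x^+-x+\tau\theta h\|^2 .
\end{aligned}
\end{equation}
By Lemma~\ref{moments}, $\E_kh=A^*d$ and $\E_k\|h\|^2\le2\Gamma\|d\|_P^2$. Take the expectation in (\ref{primalineq}) and add $\theta$ times (\ref{dualid}). The terms $\langle Ax,d\rangle$ cancel, and $S^{-1}\succeq(M-2q)P$ yields (\ref{descent}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
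The parameters (\ref{steps}) satisfy
\[
M-2=\theta M,\qquad\tau^{-1}=\theta\lambda M,\qquad\tau^{-1}+2\lambda=\lambda M,\qquad 2\Gamma=\lambda M(M-2q).
\]
Thus the coefficient of $\|d^k\|_P^2$ in (\ref{descent}) vanishes, and $\E_kW^{k+1}\le\theta W^k$. Since $q\ge1$, we have $\|A\|^2\le\Gamma\le\theta\lambda M^2/2$, and so
\[
2|\langle Ax,y\rangle|\le\tfrac12\lambda M\|x\|^2+\theta M\|y\|^2\qquad\text{for all }x,y.
\]
Therefore $W^k\ge\frac12\lambda M\|x^k-\hat x\|^2$ and $W^0\le2M\mathcal E$, and the result follows.
\end{proof}

We turn to Proposition~\ref{lower}. Let $w_i\in(0,1)$ solve $s_i^2(1-w_i)^2=4\lambda w_i$. Explicitly,
\begin{equation}\label{w}
w_i=\exp\big(-2\operatorname{arsinh}(\sqrt\lambda/s_i)\big)\ge\exp(-2\sqrt\lambda/s_i)\ge e^{-1/3}.
\end{equation}
We choose
\[
\beta_i^2=\frac{s_i}s\cdot\frac{1+w_i}{1-w_i},
\]
and write $U_i=R^iU$. For $|\zeta|=1$ we have
\[
\frac{s_i^2}4|1-\zeta|^2+\lambda=\frac{s_i^2}{4w_i}|1-w_i\zeta|^2,\qquad
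\frac{(1+w_i)(1-\bar\zeta)}{|1-w_i\zeta|^2}=\frac1{1-w_i\zeta}-\frac{\bar\zeta}{1-w_i\bar\zeta}.
\]
The $i$-th residual in (\ref{hard}) has the same norm as $\frac{s_i}2(I-U_i)\chi_i-\beta_ie_i$. Solving the normal equations in an eigenbasis of the unitary matrix $U_i$, we obtain
\begin{align}
\hat\chi_i&=\frac{2w_i\beta_i}{s_i(1+w_i)}\Big[(I-w_iU_i)^{-1}-U_i^*(I-w_iU_i^*)^{-1}\Big]e_i,\label{chihat}\\
\mathcal E(U)&=\sum_i\beta_i^2(1-w_i)^2\,\|(I-w_iU_i)^{-1}e_i\|^2 .\label{EU}
\end{align}

All estimates below are uniform over methods, so we may fix the random seed and consider a deterministic method. Let $m>N$. After $t$ products the method knows $U$ on a subspace $\cD_t$, starting from $\cD_0=\{0\}$. By removing from each query the component whose image is known, and replacing redundant queries by new ones, we may assume that it makes exactly $N$ queries of the following two kinds.
\begin{itemize}
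\item \emph{Forward:} a unit vector $v\perp\cD_t$, with answer $\phi=Uv$. Then $\cD_{t+1}=\cD_t\oplus\CC v$.
\item \emph{Backward:} a unit vector $v\perp U\cD_t$, with answer $\phi=U^*v$. Then $\cD_{t+1}=\cD_t\oplus\CC\phi$.
\end{itemize}
A Haar unitary conditioned on one column, or on one row, is Haar distributed between the orthogonal complements. By induction, given the first $t$ answers, the restriction of $U$ to $\cD_t^\perp$ is a uniformly distributed isometry onto $(U\cD_t)^\perp$. In particular, the next answer is uniformly distributed on the unit sphere of a known subspace of codimension $t$.

Let $\E^t$ denote the expectation given the first $t$ answers, and let $\Pi_t$ be the orthogonal projection onto $\cD_t$. The following quantities are determined by these answers:
\[
V_t=U\Pi_t,\qquad G_i^t=(I-w_iR^iV_t)^{-1},\qquad\psi_i^t=(I-\Pi_t)G_i^te_i,\qquad H^t_{ij}=(\psi_j^t)^*\psi_i^t .
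\]
Note that $H^0=I$ and $\|\psi_i^t\|\le\|G_i^t\|\le1/(1-w_i)$. The diagonal of the $\ell\times\ell$ matrix $H^N$ controls the error of the method.

\begin{lemma}\label{variance}
We have $\E\,\mathcal E(U)=1$ and
\[
\lambda\,\E^N\|\chi-\hat\chi\|^2\ge0.12\sum_{i=1}^\ell\frac{s_i}s\,H_{ii}^N .
\]
\end{lemma}

\begin{proof}
Fix $t$ and $i$, and write $w=w_i$ and $G=G_i^t$. Let $U(\zeta)=V_t+\zeta(U-V_t)$. For $|\zeta|=1$, this matrix has the same conditional law as $U$. For $|\zeta|\le1$ it is a contraction, so $(I-wR^iU(\zeta))^{-1}$ is holomorphic in $\zeta$ near the closed unit disc, with value $G$ at $0$. Averaging over the circle gives $\E^t(I-wU_i)^{-1}=G$.

For any contraction $B$ and $F=(I-wB)^{-1}$, we have $F+F^*-I=F^*(I-w^2B^*B)F$. Applying this first to $B=U_i$ and then to $B=R^iV_t$, we find
\[
(1-w^2)\,\E^t\|(I-wU_i)^{-1}e_i\|^2=e_i^*(G+G^*-I)e_i=e_i^*G^*(I-w^2\Pi_t)Ge_i .
\]
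Equivalently,
\begin{equation}\label{var}
\E^t\|(I-wU_i)^{-1}e_i\|^2-\|Ge_i\|^2=\frac{w^2}{1-w^2}\,H_{ii}^t .
\end{equation}
For $t=0$ this says $\E\|(I-wU_i)^{-1}e_i\|^2=1/(1-w^2)$, so (\ref{EU}) gives $\E\,\mathcal E(U)=\sum_is_i/s=1$.

Now let $t=N$ and substitute $U(\zeta)$ for $U$ in (\ref{chihat}), with $|\zeta|=1$. The first term in the bracket is a power series in $\zeta$, and the second is a power series in $\bar\zeta$. The output $\chi_i$ does not depend on $\zeta$, because the answers do not. We apply Parseval's identity to $\hat\chi_i-\chi_i$ and keep only the strictly positive powers of $\zeta$. By (\ref{var}),
\[
\lambda\,\E^N\|\chi_i-\hat\chi_i\|^2\ge\frac{4\lambda w^2\beta_i^2}{s_i^2(1+w)^2}\cdot\frac{w^2}{1-w^2}\,H_{ii}^N=\frac{s_i}s\cdot\frac{w^3}{(1+w)^2}\,H_{ii}^N .
\]
The factor $w^3/(1+w)^2$ is increasing in $w$ and exceeds $0.12$ at $w=e^{-1/3}$.
\end{proof}

Next we find how a query changes $H^t$. This is where $R$ is needed: it makes one answer enter the $\ell$ subproblems in nearly orthogonal directions. We write $o(1)$ for terms that tend to zero in probability as $m\to\infty$, uniformly over methods, with $N$, $\lambda$ and the $s_i$ fixed.

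\begin{lemma}\label{gram}
For every $t<N$ there is a random vector $a^t\in\CC^\ell$ such that $a^t(a^t)^*\preceq H^t$ and
\begin{equation}\label{rec}
H^{t+1}=H^t-a^t(a^t)^*+\diag\big(w_i^2|a_i^t|^2\big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $t$ and mark time $t+1$ by a prime. The answer $\phi$ is uniform on the unit sphere of a subspace of dimension $m-t$. Let $\psi$ be a vector known before the answer, and let $B$ be the compression of $R^{i-j}$ to that subspace, where $i\ne j$. By (\ref{traceless}), $|\tr B|\le t$. The second and fourth moments of the uniform distribution give
\begin{equation}\label{conc}
\E^t|\psi^*\phi|^2\le\frac{\|\psi\|^2}{m-t},\qquad
\E^t|\phi^*R^{i-j}\phi|^2=\frac{|\tr B|^2+\tr B^*B}{(m-t)(m-t+1)}\le\frac{t^2+m}{(m-t)^2}.
\end{equation}

For a backward query, $V'=V+v\phi^*$ and $\Pi'=\Pi+\phi\phi^*$. The resolvent identity gives $G_i'e_i=G_ie_i+w_i(\phi^*G_ie_i)G_i'R^iv$. Since $\phi^*G_ie_i=o(1)$, we get $\psi_i'=\psi_i+o(1)$, and (\ref{rec}) holds with $a=0$.

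For a forward query, $V'=V+\phi v^*$ and $\Pi'=\Pi+vv^*$. Let $a_i=v^*G_ie_i=v^*\psi_i$. Then
\[
G_i'e_i=G_ie_i+w_ia_i\,G_i'R^i\phi,\qquad G_i'R^i\phi=R^i\phi+w_iG_i'R^iU\,\Pi'R^i\phi .
\]
The projection $\Pi'$ is known before the answer and has rank at most $N$, so $\Pi'R^i\phi=o(1)$ by (\ref{conc}). Hence
\[
\psi_i'=(\psi_i-a_iv)+w_ia_iR^i\phi+o(1).
\]
We have $(\psi_j-a_jv)^*(\psi_i-a_iv)=H_{ij}-a_i\bar a_j$, which shows $H-aa^*\succeq0$. By (\ref{conc}), the unit vectors $R^i\phi$ are orthogonal, up to $o(1)$, to each other and to every $\psi_j-a_jv$. This proves (\ref{rec}).
\end{proof}

The ratio $|a_i^t|^2/H_{ii}^t\in[0,1]$ measures how much query $t$ helps subproblem $i$. If the vectors $\psi_i^t$ were orthogonal, these ratios would sum to at most one. The method can, however, correlate them through its earlier queries, and then a single query helps several subproblems. The next lemma shows that on average it cannot gain more than a factor of three.

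\begin{lemma}\label{det}
Let $\frac12\le w_i^2<1$ and $H^0=I$. Suppose that, for all $t<N$, $a^t(a^t)^*\preceq H^t$ and (\ref{rec}) holds without the error term. Then there are $N_i\ge0$ such that
\[
H_{ii}^N\ge w_i^{2N_i}\quad\text{for all }i,\qquad\sum_{i=1}^\ell N_i\le3N .
\]
\end{lemma}

\begin{proof}
Let $\alpha_i^t=|a_i^t|^2/H_{ii}^t\in[0,1]$. By induction, and by convexity of $\alpha\mapsto w_i^{2\alpha}$,
\[
H_{ii}^{t+1}=(1-\alpha_i^t+\alpha_i^tw_i^2)\,H_{ii}^t\ge w_i^{2\alpha_i^t}H_{ii}^t>0 .
\]
We take $N_i=\sum_t\alpha_i^t$. It remains to bound $\sum_t\gamma_t$, where $\gamma_t=\sum_i\alpha_i^t$.

For a positive definite matrix $B$, let $\had(B)=\det B/\prod_iB_{ii}$. Hadamard's inequality says that $\had(B)\le1$. Moreover, increasing a diagonal entry does not decrease $\had(B)$, because
\[
\frac{\partial}{\partial B_{ii}}\log\had(B)=(B^{-1})_{ii}-\frac1{B_{ii}}\ge0 .
\]
Let $\Lambda^t$ be the diagonal part of $H^t$, and set $B^t=H^t+\Lambda^t$ and $\tilde B=B^t-a^t(a^t)^*$. Since $\tilde B\succeq\Lambda^t\succ0$,
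\[
\det B^t=\big(1+(a^t)^*\tilde B^{-1}a^t\big)\det\tilde B\le(1+\gamma_t)\det\tilde B .
\]
On the diagonal, $\tilde B_{ii}=(1-\alpha_i^t/2)B_{ii}^t\le e^{-\alpha_i^t/2}B_{ii}^t$. Finally,
\[
B^{t+1}=\tilde B+\diag\big((2w_i^2-1)|a_i^t|^2\big),
\]
and the added entries are nonnegative. Together these give
\[
\had(B^{t+1})\ge\had(\tilde B)\ge\frac{e^{\gamma_t/2}}{1+\gamma_t}\,\had(B^t).
\]
As $\had(B^0)=1\ge\had(B^N)$, we conclude that $\frac12\sum_t\gamma_t\le\sum_t\log(1+\gamma_t)$. The tangent at $\gamma=3$ shows that $\log(1+\gamma)\le(\gamma+3)/4$, and hence $\sum_t\gamma_t\le3N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
Part i is contained in Lemma~\ref{variance}. For part ii, note that $w_i^2\ge e^{-2/3}>\frac12$. If (\ref{rec}) holds without error, then Lemma~\ref{det}, (\ref{w}) and Jensen's inequality give
\begin{equation}\label{jensen}
\sum_i\frac{s_i}sH_{ii}^N\ge\sum_i\frac{s_i}s\exp\Big(-\frac{4N_i\sqrt\lambda}{s_i}\Big)\ge\exp\Big(-\frac{12N\sqrt\lambda}s\Big)=:\varepsilon_N .
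\end{equation}
Now consider all tuples $(H^0,\dots,H^N,a^0,\dots,a^{N-1})$ with $H^0=I$, $H^t\succeq0$, $H_{ii}^t\le(1-w_i)^{-2}$ and $a^t(a^t)^*\preceq H^t$. They form a compact set which does not depend on $m$. On this set, both the errors in (\ref{rec}) and the left-hand side of (\ref{jensen}) are continuous. So there is $\delta>0$ such that the left-hand side of (\ref{jensen}) is at least $0.99\,\varepsilon_N$ whenever all $N$ errors have norm at most $\delta$.

By Lemma~\ref{gram}, this event has probability at least $0.99$ for all large $m$, whatever the method. Lemma~\ref{variance} then gives $\lambda\,\E\|\chi-\hat\chi\|^2\ge0.12\cdot0.99^2\,\varepsilon_N>\varepsilon_N/9$.
\end{proof}

\section{Step size parameters}\label{sec:step}

Algorithm~\ref{alg} can be used without computing $K$, since any weights give a valid $\Gamma$ through (\ref{Gammac}). We describe the resulting step sizes, first without and then with strong convexity. Throughout, $\|T\|\le1$. We call the sensitivities \emph{normalized} if $\|c(\omega)\|\le1$ for all $\omega$.

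\subsection{The general convex case}

\begin{theorem}\label{convex}
Let $g$ be proper, convex and lower-semicontinuous, let (\ref{min}) have a solution, and let (\ref{Gamma}) hold. Choose $\theta=1$, $\tau>0$, $M>2q+2\tau\Gamma$ and $\sigma_i=1/(Mp_i-2)$. Then the iterates of Algorithm~\ref{alg} converge almost surely to a solution of (\ref{saddle}).
\end{theorem}

\begin{proof}
Fix a solution $(\hat x,\hat y)$ and let $\gamma=M-2q-2\tau\Gamma>0$. Lemma~\ref{onestep} with $\lambda=0$ reads
\[
\E_kW^{k+1}\le W^k-2\|y^k-\hat y\|^2-\gamma\|d^k\|_P^2-\tau^{-1}\E_k\|x^{k+1}-x^k+\tau h^k\|^2 .
\]
Since $2\tau\|A\|^2<M$, we have $W^k\ge\|x^k-\hat x\|^2/(2\tau)$. Thus $W^k$ is a nonnegative supermartingale and converges almost surely, and the three subtracted terms have summable expectations. Almost surely, therefore, $y^k\to\hat y$, $d^k\to0$, $h^k\to0$ and $x^{k+1}-x^k\to0$. Also $(x^k)$ is bounded, so $\|x^k-\hat x\|$ converges.

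As in \cite{combettes}, we apply this to a countable dense set of solutions. It follows that, outside one null set, $\|x^k-\hat x\|$ converges for every minimizer $\hat x$. Let $x^\infty$ be a cluster point of $(x^k)$. Passing to the limit in (\ref{d}) and (\ref{iter}) gives $Ax^\infty-b=\hat y$ and $x^\infty=\prox_{\tau g}(x^\infty-\tau A^*\hat y)$. So $(x^\infty,\hat y)$ solves (\ref{saddle}), and $\|x^k-x^\infty\|$ converges, necessarily to zero.
\end{proof}

For normalized sensitivities and $p_i=1/n$ we can take $\Gamma=n$. All $\sigma_i$ are then equal, and the condition of Theorem~\ref{convex} becomes
\[
\tau\sigma<\tfrac12 ,
\]
whatever the number of coils. Uniform serial sampling requires $\tau\sigma\|A_i\|^2<1/n$ \cite{gde}, and $\|A_i\|$ can be close to one when coil $i$ dominates some region of the image.

\subsection{The strongly convex case}

For normalized sensitivities and uniform weights, (\ref{steps}) gives
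\[
\theta=1-\frac2{n+\sqrt{n^2+2n/\lambda}} .
\]
The rate of uniform serial sampling in \cite{spdhg,gde} is, at best, the same expression with $n^2\max_i\|A_i\|^2$ in place of $2n$.

To compare general samplings, we define the \emph{cost} of a linear rate $\theta$ as the expected number of transforms per iteration divided by $1-\theta$. The cost of Algorithm~\ref{alg} is $M$. Taking the mixing and weights from Lemma~\ref{dual} with $\delta=\lambda^{1/4}$, we obtain
\begin{equation}\label{cost}
M\le\frac{\sqrt2\,K+o(1)}{\sqrt\lambda}\qquad\text{as }\lambda\to0 .
\end{equation}
If the norms $\|A_i\|>0$ are known, another valid choice is $p_i\propto\|A_i\|$ and $\Gamma=(\sum_i\|A_i\|)^2$. For every individual $T$, the cost of this choice is asymptotically $\sqrt2$ times that of optimal serial sampling, so little can be lost by superposing the coils.

\section{Virtual versus physical coils}\label{sec:coils}

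In this section we measure what is gained over sampling the physical coils. Let
\[
K_1(\cC)=\sum_{i=1}^n\max_{c\in\cC}|c_i| .
\]
This is the largest value of $\sum_i\|A_i\|$ under Assumption~\ref{assu}, and it is attained with unitary $T$. We have
\begin{equation}\label{compare}
\frac{K_1}{\sqrt n}\le K\le\min\Big\{K_1,\ \sqrt n\,\max_{c\in\cC}\|c\|\Big\}.
\end{equation}
The upper bounds follow from $\tr\Sigma^{1/2}\le\sum_i\sqrt{\Sigma_{ii}}\le\sqrt{n\tr\Sigma}$. For the lower bound, Lemma~\ref{dual} gives $|c_i|^2\le P_{ii}\,c^*P^{-1}c\le P_{ii}K(K+n\delta)$; we sum the square roots and let $\delta\to0$.

\subsection{Arbitrary samplings of physical coils}

Consider SPDHG with any proper random subset $\mathbb S$ of coils, and in this subsection let $p_i=\mathbb P(i\in\mathbb S)$. The rate $\theta$ is guaranteed in \cite[Theorem 2]{gde} under the conditions
\begin{equation}\label{gdecond}
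\theta\|D\|<1,\qquad\theta\ge\frac1{1+2\lambda\tau},\qquad\theta\ge1-\frac{2\sigma_ip_i}{1+2\sigma_i}\quad\text{for all }i,
\end{equation}
where the step size operator $D$ has diagonal blocks $\tau\sigma_ip_i^{-1}A_iA_i^*$. These conditions imply $\theta\tau\sigma_i\|A_i\|^2\le p_i$, $1-\theta\le2\lambda\tau\theta$ and $1-\theta\le2\sigma_ip_i$. Hence $(1-\theta)\|A_i\|\le2p_i\sqrt\lambda$, and the cost satisfies
\[
\frac{2\sum_ip_i}{1-\theta}\ge\frac1{\sqrt\lambda}\sum_{i=1}^n\|A_i\| .
\]
So no batch size, partition or choice of probabilities improves the leading term of (\ref{old}) under (\ref{gdecond}). The next theorem shows that a better analysis, or a different algorithm, cannot close the gap in general.

\begin{theorem}\label{physical}
Let $\cC$ lie in the unit ball of $\CC^n$ and contain the coordinate vectors, and let $\lambda\le1/36$ and $\varepsilon\in(0,1/9)$. Then $K(\cC)=\sqrt n$, so Algorithm~\ref{alg} is $\varepsilon$-accurate with $4(n+\sqrt{n/\lambda})\log\frac4\varepsilon$ transforms. In contrast, an $\varepsilon$-accurate method that accesses $T$ only through products with individual operators $A_i$ and $A_i^*$ needs at least
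\[
\frac n{12\sqrt\lambda}\log\frac1{9\varepsilon}
\]
such products.
\end{theorem}

\begin{proof}
The value of $K$ follows from (\ref{compare}), since $K_1=n$. For the lower bound, take $\ell=n$ and $s_i=1$ in (\ref{hard}), and let $T_0$ and $J_i$ be as in (\ref{T0}). Let $\Omega$ consist of $n$ groups of $2m$ pixels, with $c(\omega)$ equal to the $i$-th coordinate vector on group $i$. Let $Z=(\CC^m)^n$ and $Tx=(T_0x_1,\dots,T_0x_n)$. Let $b_i$ equal $\beta_iR^{-i}e_i$ in its $i$-th component and zero in the others. Let $g(x)=\frac\lambda2\|x\|^2$ if $x_i$ is in the range of $J_i$ for every $i$, and $g(x)=+\infty$ otherwise.

With $x_i=J_i\chi_i$, problem (\ref{min}) becomes (\ref{hard}), up to a factor $\frac12$. A product with $A_i$ or $A_i^*$ takes one product with $U$ or $U^*$. We conclude by Proposition~\ref{lower} with $s=n$, as in the proof of Theorem~\ref{main}.
\end{proof}

The unit sphere satisfies these hypotheses and is invariant under mixing. For this array, the same lower bound therefore holds for any orthonormal basis of virtual coils that is chosen from $\cC$ alone.

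\subsection{A ring of coils}

The coils in \cite{gde} are placed uniformly on a circle. An idealized model consists of $n$ long straight wires through the points $\zeta^j$ of the complex plane, where $\zeta$ is a primitive $n$-th root of unity. Up to constant phases and a common scale, their fields in the disc $|\omega|\le\varrho<1$ are
\[
c_j(\omega)=\frac1{\sqrt n}\,\frac1{1-\zeta^{-j}\omega}=\frac1{\sqrt n}\sum_{l=0}^{n-1}\zeta^{-jl}\,\frac{\omega^l}{1-\omega^n}.
\]
For the physical coils, $K_1=\sqrt n/(1-\varrho)$. Mixing by the discrete Fourier matrix produces the sensitivities $\omega^l/(1-\omega^n)$, for which $K_1=\sum_{l<n}\varrho^l/(1-\varrho^n)=1/(1-\varrho)$. Since $K$ is invariant under mixing, the two sides of (\ref{compare}) give
\[
K=\frac1{1-\varrho}.
\]
Thus adding wires does not increase the leading term of the complexity. Moreover, the ring attains the largest ratio $K_1/K=\sqrt n$ that any array can have.

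Table~\ref{tab} collects this and three other examples. In the first three rows a fixed mixing achieves $K_1=K$; it is the discrete Fourier matrix in each case. In the last row no fixed mixing helps. Algorithm~\ref{alg} is of optimal order in all of them.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& PDHG & Best sampling of & Best fixed mixing, & Algorithm~\ref{alg}\\
& & physical coils & then best sampling & \\
Array & $n\max\|c\|$ & $K_1(\cC)$ & $\min_OK_1(O\cC)$ & $\sqrt2\,K$\\
\midrule
Identical coils & $n$ & $\sqrt n$ & $1$ & $\sqrt2$\\
Disjoint coils & $n$ & $n$ & $\sqrt n$ & $\sqrt{2n}$\\
Ring of wires & $\ge n/\sqrt{1-\varrho^2}$ & $\sqrt n/(1-\varrho)$ & $1/(1-\varrho)$ & $\sqrt2/(1-\varrho)$\\
Unit sphere & $n$ & $n$ & $n$ & $\sqrt{2n}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Guaranteed costs for four arrays.} Each entry is the coefficient of $1/\sqrt\lambda$ as $\lambda\to0$, from (\ref{gdecond}) or (\ref{cost}), in the worst case under Assumption~\ref{assu}. Identical coils have $\cC=\{n^{-1/2}(1,\dots,1)\}$. For disjoint coils, $\cC$ consists of the coordinate vectors.}
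\label{tab}
\end{table}

\section{Conclusions and Discussion}

We have shown that, for small $\lambda$, a single number $K(\cC)$ determines how many transforms a coil array requires, up to absolute constants. The optimal order is reached by changing only the sampling in SPDHG: all coils are superposed with random phases, with amplitudes taken from an ellipsoid around the sensitivity vectors. A concave maximization over $n\times n$ matrices thus takes the place of the combinatorial search for a good partition.

Our results count transforms, and we have not run numerical experiments. Each iteration of Algorithm~\ref{alg} also takes one evaluation of $\prox_{\tau g}$ and $O(n(|\Omega|+\dim Z))$ arithmetic operations. A gain in running time is therefore to be expected only when $T$ is the expensive part of the model. The method also relies on the data term being quadratic.

The lower bound applies to methods that treat $T$ as a black box, as PDHG and SPDHG do. Its hard instances use a Tikhonov penalty with a linear constraint, and an operator $T$ which is not a Fourier transform, so it does not rule out faster solvers for particular sampling patterns. The complexity in the strongly regularized regime, where $K/\sqrt\lambda$ is much smaller than $n$, remains open.

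\end{document}
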